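# Optimal transport between Gibbs distributions of strictly convex quadratic functions with bounded perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f(x)=x^TAx+b^Tx$ be strictly convex, let $D\subset\mathbb R^n$ be convex with nonempty interior, and let $p$ be measurable with $|p|\le s$. Phu and Pho showed that adding $p$ moves the minimizer of $f$ by at most $\gamma^*/2$, where $\gamma^*=2\sqrt{2s/\lambda_{\min}(A)}$. We ask how far it moves the whole Gibbs distribution, whose density on $D$ is proportional to $e^{-\beta f}$. We prove that the optimal transport map for the quadratic cost moves almost every point by less than $\gamma^*/\sqrt2$, in every dimension and for every $\beta>0$, and we find the best constant for each $\beta$. This follows from a sharp displacement estimate for bounded perturbations of log-concave distributions that are strongly log-concave or have bounded support. For $D=\mathbb R^n$, we also determine the largest displacement in the norm induced by $A$, up to a universal factor. Its square grows at most logarithmically with the condition number of $A$, whereas one linear constraint can make the growth linear.

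**Keywords** Quadratic function · Bounded perturbation · Gibbs distribution · Brenier map · Monge–Ampère equation · Two-point maximum principle

**AMS Subject Classification** 49Q22 · 35J96 · 60E15 · 90C20 · 90C31

## 1 Introduction

Let $\|\cdot\|$ be the Euclidean norm of $\mathbb R^n$, and let $D\subset\mathbb R^n$ be convex with nonempty interior. Consider
$$f(x):=x^TAx+b^Tx,$$
where $A$ is symmetric with eigenvalues $0<\lambda_{\min}=\lambda_1\le\dots\le\lambda_n=\lambda_{\max}$. Fix $s>0$. By a *perturbation* we mean a measurable function $p:D\to[-s,s]$.

Phu and Pho (2010) compared the problems of minimizing $f$ and $f+p$ over $D$ by means of the length
$$\gamma^*:=2\sqrt{2s/\lambda_{\min}}.$$
They proved that every global minimizer of $f+p$, and more generally every global infimizer, lies within $\gamma^*/2$ of the minimizer of $f$. Neither the dimension nor any regularity of $p$ enters this bound. Nonquadratic convex functions are treated in Phu (2010).

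In simulated annealing and in Bayesian estimation, the minimizer is replaced by the *Gibbs distribution* at inverse temperature $\beta>0$,
$$\mu_p(dx):=Z_p^{-1}e^{-\beta(f(x)+p(x))}\,\mathbf 1_D(x)\,dx,$$
where $Z_p$ normalizes the mass. The points of $\mu_0$ are matched with those of $\mu_p$ by the *Brenier map* $T$. It minimizes $\int\|T(x)-x\|^2d\mu_0$ among the maps carrying $\mu_0$ to $\mu_p$. Our question is the following.

*Does $T$ move every point by at most a constant multiple of $\gamma^*$, whatever the dimension, the temperature and the feasible set? If so, what is the best constant?*

The definition of $T$ controls only an average displacement and gives almost no weight to the tails. Moreover, $T$ is governed by a Monge–Ampère equation whose data may be nowhere continuous, so the equation cannot be differentiated.

Bounded perturbations are classical in the theory of functional inequalities (Holley and Stroock 1987). The dimension-free pointwise transport estimates known to us, however, require control of derivatives. The contraction theorem of Caffarelli (2000) assumes Hessian bounds. For an $L$-Lipschitz perturbation of a $\kappa$-convex potential, Calvez et al. (2023) obtained the displacement bound $L/\kappa$ under additional assumptions. Khudiakova et al. (2024) showed in general that some coupling satisfies this bound. For Lipschitz perturbations of Gaussian potentials, Gozlan and Sylvestre (2025) proved that the Brenier map is an approximate isometry, and Gwóźdź (2026) proved displacement and Lipschitz bounds for it. These estimates become void as $L\to\infty$, however small the perturbation is in the supremum norm.

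The uniform estimate of Bouchitté et al. (2007) needs no regularity. For a source density bounded below on a bounded convex set, it controls the displacement by the power $2/(n+2)$ of the quadratic transport distance. It therefore deteriorates with the dimension.

We answer the question in terms of the function
$$\rho(S):=2\,\Phi^{-1}\Big(\frac1{1+e^{-S/2}}\Big),\qquad S>0,\tag{1.1}$$
where $\Phi$ is the standard normal distribution function.

Section 2 contains the tools. We use the doubling of variables of Ishii and Lions (1990), together with a one-dimensional comparison function in the manner of Andrews and Clutterbuck (2011). The sharp constant comes from an asymmetric reflection adapted to determinants (Proposition 2.2).

Section 3 proves the general estimate (Proposition 3.1). For the Gibbs distributions above, Proposition 3.2 gives
$$\|T(x)-x\|\le r_\beta:=\frac{\rho(2\beta s)}{\sqrt{2\beta\lambda_{\min}}}<\frac{\gamma^*}{\sqrt2}\quad\text{for almost all }x\in D.\tag{1.2}$$
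For $D=\mathbb R^n$, the value $r_\beta$ is attained by some perturbation, and it tends to $\gamma^*/\sqrt2$ as $\beta\to\infty$. Thus the constant $\gamma^*/2$ for minimizers has to be enlarged by exactly the factor $\sqrt2$. The existence of *some* coupling with displacement at most $r_\beta$ can be deduced from the isoperimetric inequality of Bakry and Ledoux (1996) and the theorem of Strassen (1965). Our contribution is that the Brenier map itself obeys the bound.

Another consequence is Proposition 3.3. If two probability densities on a bounded convex set take values in $[m,M]$, $m>0$, then the Brenier map between them moves almost every point by at most $(M-m)/(M+m)$ times the diameter.

Section 4 measures the displacement in the energy norm $\|z\|_A:=(z^TAz)^{1/2}$. For minimizers, the squared displacement in this norm is at most $2s$, whatever $A$ is. For Gibbs distributions on $\mathbb R^n$ it depends on the quantity
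$$N(A):=1+\sum_{i=2}^n\Big(1-\frac{\lambda_{i-1}}{\lambda_i}\Big)\le\min\Big\{n,\ 1+\ln\frac{\lambda_{\max}}{\lambda_{\min}}\Big\},\tag{1.3}$$
which counts the scales present in the spectrum. Propositions 4.2–4.3 show that the worst case is $N(A)\rho(2\beta s)^2/(2\beta)$, up to a universal factor. Proposition 4.4 shows that this fails on a half-plane.

## 2 Brenier maps and two-point comparison

Let $\nu_0,\nu_1$ be probability measures on $\mathbb R^n$ with densities $h_0,h_1$ and finite second moments. The Brenier map from $\nu_0$ to $\nu_1$ is the $\nu_0$-almost everywhere unique map $T=\nabla\varphi$, with $\varphi$ convex, that carries $\nu_0$ to $\nu_1$ (Brenier 1991; McCann 1995). We use three known facts.

**(F1)** Let $D$ be bounded, open and convex. Suppose that $h_0,h_1$ vanish outside $D$, and that on $D$ they are smooth and lie between two positive constants. Then $\varphi\in C^\infty(D)\cap C^1(\bar D)$, the map $T$ sends $D$ onto $D$, and
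$$\det\nabla^2\varphi(x)=h_0(x)/h_1(T(x))\quad\text{for all }x\in D.\tag{2.1}$$
In particular, $\nabla^2\varphi$ is positive definite on $D$ (Caffarelli 1992a, b).

**(F2)** If $h_0,h_1$ are smooth and positive on $\mathbb R^n$, then $\varphi\in C^\infty(\mathbb R^n)$ and (2.1) holds on $\mathbb R^n$ (Cordero-Erausquin and Figalli 2019).

**(F3)** If $\nu_i^k\to\nu_i$ weakly for $i=0,1$, and $T_k$ is the Brenier map from $\nu_0^k$ to $\nu_1^k$, then the law of $(x,T_k(x))$ under $\nu_0^k$ converges weakly to the law of $(x,T(x))$ under $\nu_0$ (McCann 1995; Villani 2009, Theorem 5.20). Hence, if $T_k(x)-x$ lies almost surely in a fixed closed set, so does $T(x)-x$.

Let $\kappa\ge0$ and $0<d\le\infty$, with $d<\infty$ if $\kappa=0$. For $S>0$, define $r=r(\kappa,d,S)\in\,]0,d[$ by
$$\int_0^{r/2}e^{-\kappa t^2/2}\,dt=\tanh\frac S4\,\int_0^{d/2}e^{-\kappa t^2/2}\,dt.\tag{2.2}$$
This number is continuous in $S$. Two special cases are
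$$r(0,d,S)=d\tanh\frac S4,\qquad r(\kappa,\infty,S)=\frac{\rho(S)}{\sqrt\kappa}.\tag{2.3}$$

Our comparison function is the following.

**Proposition 2.1** *There is a smooth function $q:[0,d[\,\to\,]0,\infty[$ such that $q(0)=r(\kappa,d,S)$, $|q'|<1$ and*
$$2\ln\frac{1+q'(\ell)}{1-q'(\ell)}=\kappa\,\ell\,q(\ell)-S\quad\text{for }0\le\ell<d.\tag{2.4}$$

*Proof* Put $G(t):=\int_0^te^{-\kappa\tau^2/2}d\tau$. For $c\in[-r/2,d/2[$, define $a(c)\in\,]c,d/2[$ by
$$G(d/2)-G(a(c))=e^{-S/2}\big(G(d/2)-G(c)\big).$$
By (2.2), $a(-r/2)=r/2$. Differentiation gives
$$a'(c)=\exp\Big(\frac{\kappa(a(c)^2-c^2)-S}2\Big)>0.$$
Hence $\ell=a(c)+c$ is a smooth change of variable from $[-r/2,d/2[$ onto $[0,d[$. Set $q(\ell):=a(c)-c>0$. Then $q(0)=r$ and $q'=(a'-1)/(a'+1)\in\,]-1,1[$. Finally, (2.4) follows from $(1+q')/(1-q')=a'$ and $\ell q=a^2-c^2$. □

The next statement compares two Hessian determinants with no loss depending on $n$.

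**Proposition 2.2** *Let $x\ne y$, $\ell:=\|x-y\|$ and $e:=(x-y)/\ell$. Let $\varphi_1$, $\varphi_2$ and $\omega$ be of class $C^2$ near $x$, $y$ and $\ell$, respectively. Assume that $H_1:=\nabla^2\varphi_1(x)$ and $H_2:=\nabla^2\varphi_2(y)$ are positive definite and that $\sigma:=\omega''(\ell)\in\,]-1,1[$. If $(x,y)$ is a local maximizer of*
$$\Psi(x',y'):=\Big(\varphi_1(x')-\frac{\|x'\|^2}2\Big)-\Big(\varphi_2(y')-\frac{\|y'\|^2}2\Big)-\omega(\|x'-y'\|)\tag{2.5}$$
*among the pairs with $x'-y'\in\mathbb Re$, then*
$$\ln\frac{\det H_1}{\det H_2}\le2\ln\frac{1+\sigma}{1-\sigma}.$$

*Proof* Let $M_1:=I-\sigma ee^T$ and $M_2:=I-(2+\sigma)ee^T$. Both matrices act as the identity on $e^\perp$, while $M_1e=(1-\sigma)e$ and $M_2e=-(1+\sigma)e$. For $v\in\mathbb R^n$ and $t:=e^Tv$, we have
$$M_1v-M_2v=2te,\qquad\|M_2v\|^2-\|M_1v\|^2=4\sigma t^2.$$
Thus $\varepsilon\mapsto\Psi(x+\varepsilon M_1v,\,y+\varepsilon M_2v)$ has a local maximum at $0$. Its second derivative there is
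$$v^TM_1H_1M_1v-v^TM_2H_2M_2v+4\sigma t^2-4t^2\omega''(\ell),$$
and the last two terms cancel. So $M_1H_1M_1\le M_2H_2M_2$ as positive definite matrices. Taking determinants gives $(1-\sigma)^2\det H_1\le(1+\sigma)^2\det H_2$. □

## 3 Displacement in the Euclidean norm

We write $\operatorname{osc}g:=\sup g-\inf g$. The main estimate does not require a quadratic potential.

**Proposition 3.1** *Let $D$ be a nonempty open convex set of diameter at most $d\le\infty$. Let $V:D\to\mathbb R$ be such that $V-\kappa\|\cdot\|^2/2$ is convex, where $\kappa\ge0$, and $d<\infty$ if $\kappa=0$. Let $g_0,g_1$ be measurable functions on $D$ with*
$$\operatorname{osc}g_0+\operatorname{osc}g_1\le S,\qquad 0<S<\infty,$$
*and let $\nu_i$ be the probability measure on $D$ with density proportional to $e^{-V-g_i}$. Then the Brenier map $T$ from $\nu_0$ to $\nu_1$ satisfies*
$$\|T(x)-x\|\le r(\kappa,d,S)\quad\text{for almost all }x\in D.$$

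*Proof* *Step 1: reduction to smooth data.* Exhaust $D$ by bounded, open, strictly convex sets $D_k$ with $\bar D_k\subset D$. One may take balls if $D=\mathbb R^n$, and sublevel sets of $\|x\|^2-\ln\operatorname{dist}(x,\partial D)$ otherwise. Mollify $V,g_0,g_1$ near $\bar D_k$. This preserves the convexity assumption and does not increase oscillations. If the mollification radii tend to zero fast enough, the resulting probability densities on $D_k$ converge in $L^1$ to those of $\nu_0$ and $\nu_1$.

By (F3), we may therefore assume that $D$ is bounded and strictly convex, that its diameter is less than $d$, and that (F1) applies.

Write $T=\nabla\varphi$ and $u:=\varphi-\|\cdot\|^2/2$. Fix $S'>S$, take $q$ from Proposition 2.1 with $S'$ in place of $S$, and put $\omega(\ell):=\int_0^\ell q$. We claim that
$$u(x)-u(y)\le\omega(\|x-y\|)\quad\text{for all }x,y\in\bar D.\tag{3.1}$$
This implies $\|T(x)-x\|=\|\nabla u(x)\|\le q(0)=r(\kappa,d,S')$, and the assertion follows as $S'\downarrow S$.

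Suppose that (3.1) fails. Then $u(x)-u(y)-\omega(\|x-y\|)$ attains a positive maximum over $\bar D\times\bar D$ at some pair with $x\ne y$. Put $\ell:=\|x-y\|$ and $e:=(x-y)/\ell$, and write $q$ for $q(\ell)$.

*Step 2: both points are interior.* The first-order conditions say that, for all $z\in\bar D$,
$$(T(x)-x-qe)^T(z-x)\le0,\qquad(T(y)-y-qe)^T(z-y)\ge0.\tag{3.2}$$
Let $v:=T(x)-x-qe$. The first inequality with $z=y$ gives $v^Te\ge0$. With $z=T(x)$ it gives $\|v\|^2+q\,v^Te\le0$. Hence $v=0$, that is, $x+qe=T(x)\in\bar D$.

The points $x$ and $y+qe$ lie strictly between $y$ and $x+qe$. By strict convexity, both belong to $D$. By (F1), $y+qe=T(z)$ for some $z\in D$, and the second inequality in (3.2) becomes
$$(T(z)-T(y))^T(z-y)\le0.$$
If $z\ne y$, the left-hand side is positive, because $\nabla^2\varphi$ is positive definite on the segment $]y,z]\subset D$. So $z=y$, and we have shown that
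$$x,y\in D,\qquad T(x)=x+qe,\qquad T(y)=y+qe.\tag{3.3}$$

*Step 3: comparison of determinants.* The four points in (3.3) lie on one line. Since $t\mapsto V(y+te)-\kappa t^2/2$ is convex,
$$\big(V(x+qe)-V(x)\big)-\big(V(y+qe)-V(y)\big)\ge\kappa\ell q.$$
By (2.1), $\ln\det\nabla^2\varphi$ differs by a constant from $V\circ T-V+g_1\circ T-g_0$. Therefore
$$\ln\frac{\det\nabla^2\varphi(x)}{\det\nabla^2\varphi(y)}\ge\kappa\ell q-S.\tag{3.4}$$
On the other hand, Proposition 2.2 with $\varphi_1=\varphi_2=\varphi$ and (2.4) bound the left-hand side by $\kappa\ell q-S'$. This contradicts $S'>S$. □

The constant is sharp, however $S=S_0+S_1$ is divided between the two measures. Take $r=r(\kappa,d,S)$ and
$$D=\,]-d/2,d/2[,\quad V(x)=\frac{\kappa x^2}2,\quad g_0=S_0\mathbf 1_{\{x>-r/2\}},\quad g_1=S_1\mathbf 1_{\{x<r/2\}}.\tag{3.5}$$
By (2.2), the unperturbed odds of the events $\{x<-r/2\}$ and $\{x<r/2\}$ are $e^{-S/2}$ and $e^{S/2}$. Hence
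$$\frac{\nu_0(x<-r/2)}{\nu_0(x>-r/2)}=e^{S_0-S/2}=e^{S/2-S_1}=\frac{\nu_1(x<r/2)}{\nu_1(x>r/2)}.$$
The Brenier map is continuous and increasing, so $T(-r/2)=r/2$ and the essential supremum of the displacement equals $r$. In higher dimensions, take products with Gaussian distributions if $d=\infty$. If $d<\infty$, products with thin boxes approach the constant.

The proof also allows an additional Lipschitz term. Let $\kappa>0$ and assume only that
$$|g_i(x)-g_i(y)|\le S_i+L_i\|x-y\|\quad\text{for }i=0,1.$$
Put $S:=S_0+S_1$ and $L:=L_0+L_1$, and replace $q$ by $q+L/\kappa$. This leaves $\omega''$ unchanged. Since $\|T(x)-T(y)\|=\ell$ in (3.3), the gain $L\ell$ in (3.4) pays for the Lipschitz terms. We obtain
$$\|T(x)-x\|\le r(\kappa,d,S)+L/\kappa.$$
As $S\to0$, this gives the bound $L/\kappa$ mentioned in Section 1.

We now return to quadratic functions. The function (1.1) satisfies
$$\rho(S)<2\sqrt S,\qquad\lim_{S\to\infty}\frac{\rho(S)}{2\sqrt S}=1,\qquad\rho(S)\le2\min\{S,\sqrt S\}.\tag{3.6}$$
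Indeed, $1-\Phi(\rho/2)=1/(1+e^{S/2})>\frac12e^{-S/2}\ge1-\Phi(\sqrt S)$, which gives the first relation. The second follows from $\ln(1-\Phi(t))\sim-t^2/2$. For the third, let $S\le1$. Then $\rho/2<1$, so $\rho\,\Phi'(1)\le2\Phi(\rho/2)-1=\tanh(S/4)\le S/4$, and $\Phi'(1)>1/8$.

**Proposition 3.2** *Let $D$ be convex with nonempty interior, let $\beta>0$, and let $p,p_0,p_1$ be perturbations.*

(a) *The Brenier map from $\mu_0$ to $\mu_p$ moves almost every point by at most $r_\beta<\gamma^*/\sqrt2$.*

(b) *The Brenier map from $\mu_{p_0}$ to $\mu_{p_1}$ moves almost every point by at most $\rho(4\beta s)/\sqrt{2\beta\lambda_{\min}}<\gamma^*$.*

*For $D=\mathbb R^n$ and any $A,b,\beta,s$, both bounds are attained by suitable perturbations. As $\beta\to\infty$, they tend to $\gamma^*/\sqrt2$ and $\gamma^*$, respectively.*

*Proof* The boundary of $D$ is a null set, so we may take $D$ open. Apply Proposition 3.1 with $V=\beta f$, $\kappa=2\beta\lambda_{\min}$ and $d=\infty$, taking $S=2\beta s$ in (a) and $S=4\beta s$ in (b). The bounds and their limits follow from (2.3) and (3.6).

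For $D=\mathbb R^n$, use orthonormal eigenvector coordinates centered at the minimizer of $f$. Then $\mu_0$ is a product measure. In the coordinate belonging to $\lambda_{\min}$, take the example (3.5), with $(S_0,S_1)=(0,2\beta s)$ for (a) and $S_0=S_1=2\beta s$ for (b). The functions $g_i/\beta-s$ are perturbations, and the Brenier map acts on this coordinate only. Hence equality holds. □

The example explains the extra factor $\sqrt2$. Let $n=1$ and $f(x)=\lambda x^2$. The extremal point in (a) travels from $-r_\beta/2$ to $r_\beta/2$, and for large $\beta$ these are nearly the two solutions of $f=s$. So it crosses the whole level set $\{f\le s\}$. A minimizer travels only from the center to the boundary of $\{f\le2s\}$.

The case $\kappa=0$ gives a particularly simple statement.

**Proposition 3.3** *Let two probability densities on a bounded open convex set $D$ take values in $[m,M]$, where $0<m<M$. Then the Brenier map between them satisfies*
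$$\|T(x)-x\|\le\frac{M-m}{M+m}\,\operatorname{diam}D\quad\text{for almost all }x\in D.$$

*Proof* Apply Proposition 3.1 with $V=0$ and $S=2\ln(M/m)$, and use (2.3). □

For $\kappa=0$ and $S_0=S_1$, the two densities in (3.5) are mirror images of each other. Hence the factor cannot be replaced by a smaller function of $M/m$.

Samples of $\mu_p$ are often produced by transforming a standard Gaussian vector. The optimal transformation is stable with the same constant.

**Proposition 3.4** *Let $D=\mathbb R^n$, let $x^*$ minimize $f$, and let $U_p$ be the Brenier map from the standard Gaussian distribution to $\mu_p$, where $p$ is a perturbation. Then*
$$\|U_p(z)-x^*-(2\beta A)^{-1/2}z\|\le r_\beta\quad\text{for almost all }z\in\mathbb R^n.$$

*Proof* Assume $x^*=0$. Put $K:=(2\beta A)^{1/4}$, and let $k$ be its smallest eigenvalue. The map $T(x):=KU_p(Kx)$ is the gradient of a convex function. It carries the density proportional to $e^{-\|Kx\|^2/2}$ to the density proportional to $e^{-\|Kx\|^2/2-\beta p(K^{-1}x)}$. Proposition 3.1 gives $\|T(x)-x\|\le\rho(2\beta s)/k$. For $z=Kx$, it follows that
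$$\|U_p(z)-K^{-2}z\|=\|K^{-1}(T(x)-x)\|\le\rho(2\beta s)/k^2=r_\beta.\qquad\square$$

## 4 Displacement in the energy norm

If $x^*$ and $\tilde x^*$ minimize $f$ and $f+p$ over $D$, then
$$\|\tilde x^*-x^*\|_A^2\le f(\tilde x^*)-f(x^*)\le2s.$$
Thus minimizers move little in directions of large curvature. We now examine how far this remains true for the Brenier map $T_p$ from $\mu_0$ to $\mu_p$. In the unconstrained case, every invariant subspace satisfies its own sharp estimate.

**Proposition 4.1** *Suppose $D=\mathbb R^n$. Let $E\ne\{0\}$ be an $A$-invariant subspace, $\Pi_E$ the orthogonal projection onto it, and $\lambda_E$ the smallest eigenvalue of $A$ on $E$. Then, for every perturbation $p$,*
$$\|\Pi_E(T_p(x)-x)\|\le\frac{\rho(2\beta s)}{\sqrt{2\beta\lambda_E}}\quad\text{for almost all }x\in\mathbb R^n.$$

*Proof* After a translation, $b=0$. Put $V(x):=\beta x^TAx$, $\kappa:=2\beta\lambda_E$ and $S:=2\beta s$. By mollification and (F3), we may assume that $p$ is smooth, so that (F2) applies to $T_p=\nabla\varphi$. By Proposition 3.2, $u:=\varphi-\|\cdot\|^2/2$ is Lipschitz. In particular, we can add a constant to $\varphi$ so that $\varphi\ge0$.

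Fix $S'>S$ and $\theta>1$ with $2n\ln\theta<S'-S$. Take $q$ from Proposition 2.1 with parameters $(\kappa,\infty,S')$, and put $\omega(\ell):=\int_0^\ell q$. Consider the function $\Psi$ in (2.5), with
$$\varphi_1:=\theta^{-1}\varphi,\qquad\varphi_2:=\theta\varphi,$$
on the subspace $W:=\{(x,y)\mid x-y\in E\}$. Since $u$ is Lipschitz and $\omega\ge0$, $\Psi$ tends to $-\infty$ at infinity. Moreover, $\Psi(x,x)=(\theta^{-1}-\theta)\varphi(x)\le0$.

Suppose that $\Psi$ is positive somewhere on $W$. Then it attains its maximum over $W$ at a pair with $x-y=\ell e$, where $\ell>0$ and $e\in E$ is a unit vector. Moving both points by the same vector, and then moving $x$ alone within $E$, we find
$$\theta^{-1}T_p(x)-x=\theta T_p(y)-y=:w,\qquad\Pi_Ew=q(\ell)e.$$
Since $V$ is a nonnegative quadratic form,
$$V(T_p(x))=\theta^2V(x+w)\ge V(x+w),\qquad V(T_p(y))=\theta^{-2}V(y+w)\le V(y+w).$$
Using (2.1) and $Ae\in E$, we obtain
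$$\begin{aligned}\ln\frac{\det\nabla^2\varphi(x)}{\det\nabla^2\varphi(y)}&\ge V(x+w)-V(x)-V(y+w)+V(y)-S\\&=2\beta\ell\,e^TAw-S\\&=2\beta\ell\,q(\ell)\,e^TAe-S\ \ge\ \kappa\ell q(\ell)-S.\end{aligned}$$
But Proposition 2.2 and (2.4) bound the left-hand side by $\kappa\ell q(\ell)-S'+2n\ln\theta$. This contradicts the choice of $\theta$.

Hence $\Psi\le0$ on $W$. Letting $\theta\downarrow1$ gives $u(x)-u(y)\le\omega(\|x-y\|)$ whenever $x-y\in E$. Therefore $\|\Pi_E\nabla u\|\le\rho(S')/\sqrt\kappa$, and we let $S'\downarrow S$. □

Equality holds for the example (3.5), placed along an eigenvector in $E$ belonging to $\lambda_E$. Summing over a chain of invariant subspaces produces the quantity (1.3).

**Proposition 4.2** *Suppose $D=\mathbb R^n$. For every perturbation $p$ and almost all $x$,*
$$\|T_p(x)-x\|_A^2\le N(A)\,\frac{\rho(2\beta s)^2}{2\beta}<4s\,N(A).$$

*Proof* Let $e_1,\dots,e_n$ be orthonormal eigenvectors belonging to $\lambda_1,\dots,\lambda_n$. Put $E_i:=\operatorname{span}\{e_i,\dots,e_n\}$ and $\lambda_0:=0$. Then
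$$\|z\|_A^2=\sum_{i=1}^n(\lambda_i-\lambda_{i-1})\|\Pi_{E_i}z\|^2.$$
Apply Proposition 4.1 to each term, and then use (3.6). □

The factor $N(A)$ is necessary for every matrix and at every temperature. The reason is that one perturbation can push the same point along all scales of the spectrum at once.

**Proposition 4.3** *There is a universal constant $c>0$ with the following property. For $D=\mathbb R^n$ and any $A,b,\beta,s$, there is a smooth perturbation $p$ such that*
$$\operatorname*{ess\,sup}_x\|T_p(x)-x\|_A^2\ge c\,N(A)\,\frac{\rho(2\beta s)^2}{2\beta}.$$

*Proof* Assume $b=0$, and put $B:=2\beta A$, $V(z):=z^TBz/2$ and $S:=2\beta s$. We construct the map first and read off $p$ afterwards.

*Step 1: separated eigenvalues.* Let $k_1$ be the smallest eigenvalue of $B$. Let $k_{j+1}$ be the smallest eigenvalue that is at least $8k_j$, as long as one exists. This gives $k_1,\dots,k_m$. The eigenvalues in $[k_j,8k_j[$ contribute at most $1+\ln8<4$ to $N(B)=N(A)$. Hence
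$$m\ge N(A)/4.$$
Choose orthonormal eigenvector coordinates in which $z_1,\dots,z_m$ belong to $k_1,\dots,k_m$, and denote the coordinate vectors by $e_i$.

*Step 2: a generating function.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $]-\infty,1]$ and $\chi=0$ on $[2,\infty[$. For $\alpha,R>0$, define
$$Q_i(z):=R^{-2}\sum_{j=1}^i4^{i-j}k_jz_j^2,\qquad w(z):=\alpha\sum_{i=1}^mk_i^{-1/2}z_i\,\chi(Q_i(z)).$$
Then
$$\nabla w(0)^TB\,\nabla w(0)=\alpha^2m.\tag{4.1}$$
Write $\|H\|_1$ for the sum of the absolute values of the eigenvalues of a symmetric matrix $H$. We claim that
$$|z^TB\nabla w(z)|\le C\alpha R,\qquad\|\nabla^2w(z)\|_1\le C\alpha/R\quad\text{for all }z,\tag{4.2}$$
where $C$ depends only on $\chi$.

If $Q_i(z)>2$ for all $i$, then $w$ vanishes near $z$. Otherwise, let $J$ be the largest index with $Q_J(z)\le2$. Since $Q_{i+1}\ge4Q_i$, near $z$ we have $\chi(Q_i)=1$ for $i<J$ and $\chi(Q_i)=0$ for $i>J$. From $Q_J(z)\le2$ and $4^{J-j}k_j\le2^{j-J}k_J$ for $j\le J$, we get
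$$k_j^{1/2}|z_j|\le\sqrt2\,R\,2^{j-J}\quad(j\le J),\qquad0\le z^TB\nabla Q_J\le4k_J,$$
$$\|\nabla Q_J\|^2\le8k_J/R^2,\qquad\|\nabla^2Q_J\|_1\le4k_J/R^2.$$
With $\chi'$ and $\chi''$ evaluated at $Q_J(z)$, differentiation gives
$$z^TB\nabla w=\alpha\sum_{j\le J}k_j^{1/2}z_j\chi(Q_j)+\alpha k_J^{-1/2}z_J\,\chi'\,z^TB\nabla Q_J,$$
$$\nabla^2w=\alpha k_J^{-1/2}\Big(\chi'\,(e_J\nabla Q_J^T+\nabla Q_Je_J^T)+z_J\chi''\,\nabla Q_J\nabla Q_J^T+z_J\chi'\,\nabla^2Q_J\Big).$$
Inserting the four estimates proves (4.2).

Now choose $R:=\max\{1,\sqrt S\}$ and $\alpha:=\min\{S,\sqrt S\}/(8C)$. Then
$$|z^TB\nabla w(z)|\le S/8,\qquad\|\nabla^2w(z)\|_1\le\min\{S,1\}/8.\tag{4.3}$$

*Step 3: the map and the perturbation.* We parametrize the map by the midpoints of its displacements, following Minty (1962). By (4.3), the maps $F_\pm(z):=z\pm\nabla w(z)/2$ are smooth diffeomorphisms of $\mathbb R^n$. Let $T:=F_+\circ F_-^{-1}$. With $H:=\nabla^2w(z)$, its Jacobian at $F_-(z)$ is
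$$(I+H/2)(I-H/2)^{-1},$$
which is symmetric and positive definite. So $T$ is the gradient of a convex function.

The image of $\mu_0$ under $T$ has density proportional to $e^{-V-g}$, where
$$g(F_+(z))=V(F_-(z))-V(F_+(z))+\ln\frac{\det(I+H/2)}{\det(I-H/2)}.$$
The first difference equals $-z^TB\nabla w(z)$, and the logarithm has absolute value at most $2\|H\|_1$. By (4.3), $|g|\le3S/8<\beta s$. Hence $p:=g/\beta$ is a smooth perturbation, and $T=T_p$.

The point $F_-(0)$ is displaced by $\nabla w(0)$. By (4.1) and (3.6),
$$2\beta\|\nabla w(0)\|_A^2=\alpha^2m\ge\frac{N(A)\,\rho(S)^2}{1024\,C^2}.$$
Since $T$ is continuous, the assertion follows. □

For a general convex set $D$, Proposition 3.2 still gives
$$\|T_p(x)-x\|_A^2\le4s\,\lambda_{\max}/\lambda_{\min}.$$
This linear dependence on the condition number already occurs on a half-plane, although $N(A)<2$ in dimension two.

**Proposition 4.4** *Fix $\beta,s>0$, and let*
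$$D=\{x\in\mathbb R^2\mid x_2<x_1\},\qquad f(x)=x_1^2+\Lambda x_2^2,\qquad p(x)=s\tanh x_1.$$
*There is $c=c(\beta,s)>0$ such that $\operatorname{ess\,sup}_x\|T_p(x)-x\|_A^2\ge c\Lambda$ for all sufficiently large $\Lambda$.*

*Proof* Let $\Lambda\ge1$, and write $T_p(x)-x=\nabla u(x)=(\delta_1(x),\delta_2(x))$. By Proposition 3.2, $\|\nabla u\|\le r_\beta$, and $r_\beta$ does not depend on $\Lambda$. In particular, $u$ extends continuously to $\bar D$. Put $\varepsilon:=\operatorname{ess\,sup}|\delta_2|$. It suffices to rule out that $\varepsilon\to0$ along a sequence $\Lambda\to\infty$.

Let $t(x):=x_1-x_2$. Since $T_p(x)\in\bar D$, almost everywhere we have $\delta_1-\delta_2\ge-t$, and hence $\delta_1+\delta_2\ge-2\varepsilon-t$. Integrate along almost every line parallel to $\partial D$, and let the line approach $\partial D$. This gives
$$u(a,a)-u(a-h,a-h)\ge-2\varepsilon h\quad\text{for }a\in\mathbb R,\ h>0.$$
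If $t(x)>h$, we join $x$ and $(x_1-h,x_2)$ to the boundary by vertical segments and obtain
$$u(x)-u(x_1-h,x_2)\ge-2\varepsilon h-2\varepsilon t(x).$$
By convexity of $u+\|\cdot\|^2/2$, the left-hand side is at most $h\delta_1(x)+h^2/2$. Therefore
$$\int\delta_1\,d\mu_0\ge-2\varepsilon-\frac{2\varepsilon}h\int t\,d\mu_0-\frac h2-r_\beta\,\mu_0(t\le h).\tag{4.4}$$

Substitute $x_2=z/\sqrt\Lambda$ and use dominated convergence. As $\Lambda\to\infty$, the measures $\mu_0$ and $\mu_p$ converge weakly, together with their first moments, to measures on the half-axis $\{x_1>0,\ x_2=0\}$. The limit densities are proportional to $e^{-\beta x_1^2}$ and $e^{-\beta x_1^2-\beta s\tanh x_1}$. Since $\tanh$ is strictly increasing, the second has a strictly smaller mean. So
$$\int\delta_1\,d\mu_0=\int x_1\,d\mu_p-\int x_1\,d\mu_0$$
has a negative limit. If $\varepsilon\to0$ along a sequence, then letting first $\Lambda\to\infty$ and then $h\to0$ in (4.4) shows that this limit is nonnegative, a contradiction. □

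## 5 Concluding remarks

The length $\gamma^*$, introduced for minimizers, controls the optimal transport of Gibbs distributions at every temperature. The best constants that are uniform in $\beta$ are $\gamma^*/\sqrt2$ for one perturbation and $\gamma^*$ for two. There is one qualitative difference from the minimization problem. For fixed $\beta$, formula (1.1) gives
$$r_\beta\sim\frac s2\sqrt{\pi\beta/\lambda_{\min}}\quad\text{as }s\to0.$$
So the displacement is of order $s$ at positive temperature, while that of minimizers is of order $\sqrt s$. The two regimes meet where $\beta s$ is of order one.

Two questions are left open. Propositions 4.2–4.3 determine the worst displacement in the energy norm only up to a universal factor. Also, Proposition 4.4 shows that the bound by $N(A)$ does not extend to all convex sets, but we have not characterized the feasible sets for which it holds.

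## References

Andrews B, Clutterbuck J (2011) Proof of the fundamental gap conjecture. J Amer Math Soc 24: 899–916

Bakry D, Ledoux M (1996) Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent Math 123: 259–281

Bouchitté G, Jimenez C, Rajesh M (2007) A new $L^\infty$ estimate in optimal mass transport. Proc Amer Math Soc 135: 3525–3535

Brenier Y (1991) Polar factorization and monotone rearrangement of vector-valued functions. Comm Pure Appl Math 44: 375–417

Caffarelli LA (1992a) The regularity of mappings with a convex potential. J Amer Math Soc 5: 99–104

Caffarelli LA (1992b) Boundary regularity of maps with convex potentials. Comm Pure Appl Math 45: 1141–1151

Caffarelli LA (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm Math Phys 214: 547–563

Calvez V, Poyato D, Santambrogio F (2023) Uniform contractivity of the Fisher infinitesimal model with strongly convex selection. Preprint

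Cordero-Erausquin D, Figalli A (2019) Regularity of monotone transport maps between unbounded domains. Discrete Contin Dyn Syst 39: 7101–7112

Gozlan N, Sylvestre M (2025) Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382

Gwóźdź M (2026) Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052

Holley R, Stroock D (1987) Logarithmic Sobolev inequalities and stochastic Ising models. J Stat Phys 46: 1159–1194

Ishii H, Lions PL (1990) Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. J Differential Equations 83: 26–78

Khudiakova KA, Maas J, Pedrotti F (2024) $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151

McCann RJ (1995) Existence and uniqueness of monotone measure-preserving maps. Duke Math J 80: 309–323

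Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29: 341–346

Phu HX (2010) Minimizing convex functions with bounded perturbations. SIAM J Optim 20: 2709–2729

Phu HX, Pho VM (2010) Global infimum of strictly convex quadratic functions with bounded perturbations. Math Methods Oper Res, doi:10.1007/s00186-010-0324-3

Strassen V (1965) The existence of probability measures with given marginals. Ann Math Statist 36: 423–439

Villani C (2009) Optimal transport: old and new. Springer, Berlin
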